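\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Comparing Centralized and Decentralized Critics\\ While They Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized actors can be trained with a critic that sees the whole team or with critics that see one agent each. Lyu, Xiao, Daley and Amato showed that converged critics of the two kinds give the same expected policy gradient, and that the centralized gradient has at least as much variance. We remove the convergence assumption. For tabular history critics trained by TD($\lambda$) alongside the actors, from arbitrary initial values, we strengthen equality in expectation to an equivalence of entire training runs. The two runs can be coupled so that their expected maximum distance is $O(\beta/\alpha)$, where $\beta$ and $\alpha$ are the actor and critic step sizes. This order is sharp, as is its linear dependence on the table size. We also determine the leading-order bias and covariance of the learned policy parameters. The variance advantage of decentralized critics is multiplied by exactly $1-n/m$ when the actors use $n$ of every $m$ episodes seen by the critics, so it vanishes in ordinary on-policy training. For state-based critics in Markov games an advantage survives, and we compute it exactly.
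\end{abstract}

\section{Introduction}

In Centralized Training for Decentralized Execution, a learning algorithm may use information that its agents will not have when they act. The most common way to use it is to give the critic of an actor-critic method the observations and actions of every agent~\cite{coma,maddpg}. Lyu et al.~\cite{lyu21} asked what this changes. Their main theorem says that centralized and decentralized critics produce the same expected policy gradient. Their second theorem says that the centralized gradient has at least as much variance.

Both theorems concern one gradient sample, drawn at a fixed policy after the critics have converged. In training, however, the critics start from wrong values, track moving policies, and learn from the same episodes as the actors. For this situation Lyu et al.\ argue informally for a trade-off, with less bias for the centralized critic and less variance for the decentralized ones. We analyze the training process itself.

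First, we prove that the equivalence holds along sample paths and does not need convergence (Theorem~\ref{thm:path}). At a fixed policy, the accumulated gradients of the two methods stay within a constant of each other forever, on every sequence of episodes. When all agents learn, the two parameter trajectories stay within $O(\beta/\alpha)$ over $O(1/\beta)$ updates. For a fixed critic step size, this is the order of a single actor update. We then identify the coefficient of $\beta/\alpha$, which is the bias caused by critic learning (Theorem~\ref{thm:bias}). Either critic can have the larger bias.

Second, we compute the limiting covariance of the learned parameters (Theorem~\ref{thm:var}). When actors and critics use the same episodes, both methods have the covariance of REINFORCE. The randomness of teammates enters a decentralized critic's table and reaches the actor later. The converged-critic variance gap is recovered in the limit where the critics receive much more data than the actors.

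Finally, we treat critics that forget the past. With truncated histories, the equivalence can fail even in expectation (Proposition~\ref{prop:forget}). In Markov games the expected gradients agree, and we give an exact, nonnegative formula for the excess noise of a learned centralized critic (Theorem~\ref{thm:markov}).

\section{Related Work}

The journal version~\cite{lyu23} of~\cite{lyu21} proves the two theorems for full histories and extends the comparison to state and history-state critics. Kuba et al.~\cite{kuba} bound the excess variance of a centralized critic in Markov games by the teammates' advantages. McAlinden et al.~\cite{naht} decompose the variance of joint-history advantage estimators, and name learned critics as a next step. All of these comparisons assume exact or unbiased value functions.

The closest work on learned critics concerns a single agent. Konda and Tsitsiklis~\cite{kt04} derive the asymptotic covariance of linear two-timescale stochastic approximation, in which the noise of the fast iterate enters the slow one. Konda's thesis~\cite{konda} applies this theory to episodic actor-critic methods and compares them with actor-only methods. The insight that a learned critic need not improve on the actor-only covariance belongs to that work, and Theorem~\ref{thm:var} is a result of the same type. Labbi et al.~\cite{labbi} bound the effect of critic bias and variance on an entropy-regularized actor. Wen et al.~\cite{wen} characterize the gap between the expected actor-critic update and the policy gradient. For policy evaluation, Cheikhi and Russo~\cite{cheikhi} trace the statistical benefit of TD learning to the pooling of trajectories, which full histories prevent. To our knowledge, the non-asymptotic pathwise equivalence and the exact comparisons of learned centralized and decentralized critics given here are new.

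Several of our tools are borrowed. Telescoping the updates of a bounded online estimate is the argument behind adaptive conformal inference~\cite{aci}, and correcting an iterate by a stored error is standard in the analysis of error feedback~\cite{stich}. Conditional expectations of past scores appear in~\cite{morimura,kallus}. That bootstrapping is biased when inputs are aliased is known from~\cite{singh,lambrechts}.

\section{Background}

This section defines the model and the learning algorithms.

\subsection{Dec-POMDPs}

We consider a Dec-POMDP with finitely many agents, states, actions and observations. An episode has steps $t=0,\dots,T-1$. At step $t$ the state is $s_t$, and agent $i$ has the local history $h_{i,t}=(o_{i,0},a_{i,0},\dots,o_{i,t})$. The agents draw their actions $a_{i,t}$ independently and receive a common reward $r_t$, a function of $(t,s_t,\bm a_t,s_{t+1})$. Bold letters denote joint quantities. The return from step $t$ is $G_t=\sum_{t'\ge t}r_{t'}$, and the objective is $J(\theta)=\E_\theta G_0$. Discounting is covered by multiplying rewards and critic values at step $t$ by $\gamma^t$.

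The policy $\pi_i$ has parameter $\theta_i$, and its input is $h_{i,t}$ or a function of it. Let $\psi_{i,t}$ be the gradient in $\theta_i$ of the log-probability of $a_{i,t}$. We assume that action probabilities are positive and smooth in $\theta$, and that the stacked score $\psi_t=(\psi_{i,t})_i$ has norm at most $B$ and is $L$-Lipschitz in $\theta$. Tabular and log-linear softmax policies qualify. The set of possible episodes is then finite and independent of $\theta$. The REINFORCE estimator~\cite{williams,peshkin} is
\[
R=\sum_t\psi_tG_t,\qquad \E_\theta R=\nabla J(\theta).
\]

\paragraph{Notation.}
Dropping the agent index stacks a quantity over agents. Superscripts $c$ and $d$ mean centralized and decentralized. We write $|\cdot|$ for the Euclidean norm, $\norm X=(\E|X|^2)^{1/2}$, and $\sd(X)=\norm{X-\E X}$.

\subsection{Actor-Critic with Learned Critics}\label{sec:alg}

The critic of agent $i$ is a table $q_i$ with one entry for each possible value of an input $x_{i,t}$. This input is a function of the episode up to $\bm a_t$, and it determines $t$, $a_{i,t}$ and the input of $\pi_i$. Let $N$ be the total number of entries in all tables. For one episode, with $q_i(x_{i,T})=0$ and $\lambda\in[0,1]$, define
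\[
g_i=\sum_t\psi_{i,t}\,q_i(x_{i,t}),\qquad
\delta_{i,t}=r_t+q_i(x_{i,t+1})-q_i(x_{i,t}),\qquad
\Delta_i(x_{i,t})=\sum_{t'\ge t}\lambda^{t'-t}\delta_{i,t'},
\]
and set $\Delta_i=0$ at unvisited entries. Thus $g$ is the actor's gradient estimate and $\Delta$ is the episodic TD($\lambda$) increment.

Round $k$ draws $m$ independent episodes under $\theta_k$. The critics use all of them and the actors use the first $n\le m$:
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k+\beta\avg{g}_n,\qquad q_{k+1}=q_k+\alpha\avg{\Delta}_m .
\end{equation}
Here $\avg{\cdot}_j$ is the average over the first $j$ episodes, evaluated at $(\theta_k,q_k)$, and $0<\alpha\le1$. Ordinary on-policy training has $n=m$. We put $\eta=\beta/\alpha$.

The initial values $\theta_0,q_0$ are deterministic and arbitrary. Let $\bar r$ bound the absolute values of the rewards and of the initial entries. Each update replaces an entry by a convex combination of itself and $\lambda$-returns. Hence the entries for step $t$ remain bounded by $(T-t)\bar r$, and
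\[
|g|,\ |R|\ \le\ \Gamma:=T^2\bar rB .
\]

\subsection{Centralized and Decentralized Critics}

We use the names of~\cite{lyu21}. Independent Actor-Critic (IAC) has $x_{i,t}=(t,h_{i,t},a_{i,t})$. Independent Actor with Centralized Critic (IACC) has $x_{i,t}=(t,\bm h_t,\bm a_t)$, and a shared centralized critic corresponds to identical copies of one table. The equivalence rests on the following property.

\begin{definition}
A method has \emph{recall} if $\lambda=1$, or if $x_{i,t}$ determines the full local history $h_{i,t}$ for all $i$ and $t$.
\end{definition}

IAC, IACC and history-state critics have recall for every $\lambda$. Their versions with truncated histories have recall when $\lambda=1$.

\section{Bias Analysis}

In this section we show that the two methods follow nearly the same trajectory. We then compute their remaining difference and illustrate it in matrix games.

\subsection{Equivalence of Training Runs}

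Fix $\theta$ and an agent, and omit the agent's index. Starting from $z_{-1}=0$, define
\begin{equation}\label{eq:trace}
u(x_t)=\psi_t+(1-\lambda)\E_\theta[z_{t-1}\mid x_t],\qquad
z_t=\lambda z_{t-1}+u(x_t),\qquad
e_t=z_{t-1}-\E_\theta[z_{t-1}\mid x_t].
\end{equation}
The vector $z_t$ is a trace of past scores, and $e_t$ is the part of the trace that the critic's input does not reveal. Let $U(\theta)$ be the linear map from tables to parameter vectors whose $i$-th block is $\sum_xu_i(x)q_i(x)$.

\begin{lemma}\label{lem:identity}
For every episode and all tables $q$,
\begin{equation}\label{eq:identity}
g+U(\theta)\Delta=Z,\qquad\text{where}\quad
Z_i=\sum_t z_{i,t}r_t+(1-\lambda)\sum_te_{i,t}\,q_i(x_{i,t}).
\end{equation}
The mean $f(\theta)=\E_\theta Z$ does not depend on $q$. Under recall, $Z=R$ and $f=\nabla J$.
\end{lemma}

A converged critic has $\E_\theta\Delta=0$. Taking expectations in~\eqref{eq:identity} therefore gives $\E g^c=\E g^d=\nabla J$, which is the main theorem of~\cite{lyu21} in the full-history form of~\cite{lyu23}. Summing~\eqref{eq:identity} over rounds gives our main result.

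\begin{theorem}\label{thm:path}
Let $c$ and $d$ be any two methods with recall, such as IACC and IAC. Let them have the same $\theta_0$ and step sizes, $n=m$, and arbitrary initial tables.
\begin{enumerate}
\item[(a)] If the policy is fixed ($\beta=0$), then for every common sequence of episodes and every $K$,
\[
\Big|\sum_{k<K}\big(\avg{g^c}_m-\avg{g^d}_m\big)\Big|\le\frac{2\Gamma(N^c+N^d)}{\alpha},
\]
where the $k$-th summand is evaluated in round $k$.
\item[(b)] If $\beta>0$, the two runs can be coupled so that, for every $\tau>0$,
\[
\E\max_{k\le\tau/\beta}|\theta^c_k-\theta^d_k|\le\frac{\beta}{\alpha}\,\Gamma(N^c+N^d)(2+\kappa\tau)e^{\kappa\tau},
\qquad \kappa=T^2\bar r(L+TB^2).
\]
\end{enumerate}
Both bounds also hold when $d$ is REINFORCE, with $N^d=0$. For deterministic schedules with $\beta_k/\alpha_k$ nonincreasing, (b) holds with $\beta_0/\alpha_0$ in place of $\beta/\alpha$ and the maximum taken over $\{k:\sum_{l<k}\beta_l\le\tau\}$.
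\end{theorem}

\paragraph{Proof sketch:}
By Lemma~\ref{lem:identity}, an actor step equals a REINFORCE step minus $\eta U(\theta_k)(q_{k+1}-q_k)$. The tables are bounded and $U(\theta_k)$ changes slowly, so these corrections sum to $O(\eta)$. A maximal coupling of the episodes and Gronwall's inequality finish the argument. Full proofs are in Appendices~\ref{app:identity} and~\ref{app:path}.

\subsection{The Bias Caused by Critic Learning}

The next results do not require recall or $n=m$. Fix $\tau>0$ and let $K=\lfloor\tau/\beta\rfloor$. Let $\vartheta(\sigma)$ solve $\dot\vartheta=f(\vartheta)$ with $\vartheta(0)=\theta_0$, and let $A(\sigma)$ be the Jacobian of $f$ at $\vartheta(\sigma)$. Under recall, $\vartheta$ is the gradient flow of $J$. The \emph{two-timescale limit} means $\alpha\to0$ and $\eta\to0$, at any relative rate, with everything else fixed.

\begin{lemma}\label{lem:critic}
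For each $\theta$, the equation $\E_\theta\Delta=0$ has a unique solution $q^*(\theta)$. It is smooth in $\theta$, and at this solution $\E_\theta g=f(\theta)$. Moreover:
\begin{enumerate}
\item[(a)] For each $\epsilon>0$, in the two-timescale limit, $\norm{q_k-q^*(\vartheta(k\beta))}\to0$ uniformly over $\epsilon\le k\beta\le\tau$.
\item[(b)] There is a constant $C$ such that $\sd(q_k)\le C\big(\sqrt\alpha+\max_{l\le k}\sd(\theta_l)\big)$ for all $0<\beta\le\alpha\le1$ and $k\le K$.
\end{enumerate}
\end{lemma}

For IAC and IACC with full histories, the tower property shows that $q^*$ is the true action-value function $\E_\theta[G_t\mid x_{i,t}]$.

\begin{theorem}\label{thm:bias}
In the two-timescale limit, $\E\theta_K=\vartheta(\tau)+\eta\,y(\tau)+o(\eta)$, where
\begin{equation}\label{eq:y}
y(0)=U(\theta_0)\big(q_0-q^*(\theta_0)\big),\qquad
\dot y=Ay-U(\vartheta)\frac{d}{d\sigma}q^*(\vartheta).
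\end{equation}
\end{theorem}

\paragraph{Proof sketch:}
The table first moves quickly from $q_0$ to $q^*(\theta_0)$, and then follows $q^*(\vartheta)$. By Lemma~\ref{lem:identity}, each movement displaces the actor by $-\eta U$ times that movement. The linearized flow carries the displacement forward. See Appendices~\ref{app:critic} and~\ref{app:bias}.

\subsection{Two Matrix Games as Examples}\label{sec:examples}

In both games $T=1$. A binary action $a_i\in\{0,1\}$ has probability $p_i$ of being $1$, and $\theta_i$ is the logit of $p_i$. Then $u_i=\psi_i=a_i-p_i$. Policies start uniform.

\paragraph{The decentralized critic can have more bias.}
The Morning Game of~\cite{lyu21} pays $3$ for $(1,1)$, pays $1$ for $(0,0)$, and pays $0$ otherwise. Start both critics at their exact values. The centralized $q^*$ does not depend on $\theta$, so $y^c\equiv0$. Agent 1's decentralized values are $q^*(1)=3p_2$ and $q^*(0)=1-p_2$, and $\dot p_2(0)=1/16$. Equation~\eqref{eq:y} gives $y^d(0)=0$ and $\dot y^d_1(0)=-1/8$. So IAC lags behind the gradient flow, as anticipated in~\cite{lyu21}.

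\paragraph{The centralized critic can have more bias.}
Let all rewards be zero, and let agent 2 have a fixed uniform policy on $M$ actions. In both methods, initialize agent 1's critic to the function $a_1$. Here $f=0$ and $q^*=0$, so $y^c_1\equiv M/2$ and $y^d_1\equiv1/2$. Under every coupling,
\[
\E|\theta^c_K-\theta^d_K|\ \ge\ |\E\theta^c_K-\E\theta^d_K|\ =\ \Big(\frac{M-1}{2}+o(1)\Big)\frac\beta\alpha .
\]
Since $N^c+N^d=O(M)$, Theorem~\ref{thm:path}(b) is sharp in both $\beta/\alpha$ and the table size.

\subsection{Truncated Histories}

The analysis in~\cite{lyu21} is stated for fixed-memory histories and one-step TD. At that level of generality even the converged gradients can differ, because of aliasing~\cite{singh,lambrechts}. In particular, recall cannot be dropped from Theorem~\ref{thm:path}.

\begin{proposition}\label{prop:forget}
For every memory length and every $\lambda<1$, there is a two-agent Dec-POMDP in which IACC and IAC with truncated histories have $f^c=\nabla J\ne0$ and $f^d=\lambda\nabla J$.
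\end{proposition}

The construction is in Appendix~\ref{app:props}.

\section{Variance Analysis}

With learned critics, the gradient estimates of different rounds are correlated through the tables. The variance of a single estimate then no longer determines the variance of the policy. In this section we compute the latter directly.

\begin{theorem}\label{thm:var}
With $g$ and $Z$ evaluated at $q^*(\theta)$, define
\begin{equation}\label{eq:Sigma}
\Sigma(\theta)=\frac1m\Cov_\theta(Z)+\Big(\frac1n-\frac1m\Big)\Cov_\theta(g),
\end{equation}
and let $S$ solve $\dot S=AS+SA\tran+\Sigma(\vartheta)$ with $S(0)=0$. In the two-timescale limit,
\begin{equation}\label{eq:clt}
\beta^{-1}\Cov(\theta_K)\to S(\tau),\qquad
\beta^{-1/2}(\theta_K-\E\theta_K)\Rightarrow\mathcal N(0,S(\tau)).
\end{equation}
Two methods with recall have the same $\vartheta$ and $A$, and
\begin{equation}\label{eq:gap}
\Sigma^c-\Sigma^d=\Big(1-\frac nm\Big)\,\frac{\Cov_\theta(g^c)-\Cov_\theta(g^d)}{n}.
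\end{equation}
If in addition $n=m$, then $S^c=S^d$ is the limiting covariance of REINFORCE, and~\eqref{eq:clt} holds whenever $\beta/\alpha\to0$, even if $\alpha$ does not tend to zero.
\end{theorem}

\paragraph{Proof sketch:}
The correction from Lemma~\ref{lem:identity} has size $\eta$, which may exceed $\sqrt\beta$. By Lemma~\ref{lem:critic}(b), however, its random part has size only $\eta\sqrt\alpha=\sqrt{\eta\beta}$. What remains is a stochastic approximation with mean field $f$ and noise covariance~\eqref{eq:Sigma}. We linearize it and apply the martingale central limit theorem. See Appendix~\ref{app:var}.

\medskip
The last fraction in~\eqref{eq:gap} is the covariance gap between converged critics on a batch of $n$ episodes. Learning the critics multiplies this gap by the fraction of their data that the actors do not use.

\subsection{Variance in the Morning Game}

At uniform policies, agent 1's gradient has variance $9/16$ with an exact centralized critic and $4/16$ with an exact decentralized critic. The difference $5/16$ is what~\cite{lyu21} calls multi-action variance. REINFORCE has variance $9/16$, so~\eqref{eq:Sigma} gives
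\[
\Sigma^c_{11}=\frac{4}{16n}+\frac{5}{16n},\qquad
\Sigma^d_{11}=\frac{4}{16n}+\frac{5}{16m}.
\]
Both methods incur the multi-action variance. IACC averages it over the actor's samples, and IAC averages it over the critic's samples.

\subsection{State-Based Critics in Markov Games}

Suppose now that all agents observe the state and that policies depend only on $(t,s_t)$, as in~\cite{kuba}. Let the centralized input be $(t,s_t,\bm a_t)$ and the decentralized input be $(t,s_t,a_{i,t})$. For $\lambda<1$ these methods generally lack recall. Define
\[
D_{i,t}=\E_\theta[G_t\mid s_t,\bm a_t]-\E_\theta[G_t\mid s_t,a_{i,t}].
\]

\begin{theorem}\label{thm:markov}
In this setting, both methods have $f=\nabla J$ and the same traces $z_{i,t}$. If $n=m$, then agent $i$'s diagonal block of $\Sigma$ satisfies
\[
\Sigma^c_{ii}-\Sigma^d_{ii}=\frac{1-\lambda^2}{m}\sum_t\E_\theta\big[D_{i,t}^2\,\Cov_\theta(z_{i,t-1}\mid s_t)\big]\ \succeq\ 0 .
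\]
\end{theorem}

\paragraph{Proof sketch:}
We have $Z^c_i-Z^d_i=(1-\lambda)\sum_tD_{i,t}e_{i,t}$. The factor $D_{i,t}$ has mean zero given the past, and $e_{i,t}$ has mean zero given the present and future. These two facts eliminate all but one of the cross terms at each step. See Appendix~\ref{app:markov}.

\medskip
With exact critics, the gap for the single sample at step $t$ is $\E[D_{i,t}^2\psi_{i,t}\psi_{i,t}\tran]$~\cite{lyu21,kuba}. With learned critics, the current score is replaced by the part of the earlier scores that the state has forgotten. The formula includes all covariances between steps and between rounds.

The gap can be positive. Take a single state and $T=2$. Agent 1 makes a binary choice at step $0$, and the only reward is a uniformly random sign chosen by agent 2 at step $1$. The gap for agent 1 is then $(1-\lambda^2)p_1(1-p_1)/m$.

\section{Discussion}

We give two extensions, both proved in Appendix~\ref{app:props}, and then summarize the trade-off.

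\subsection{Baselines and Advantage Estimates}

Many implementations learn a value table $v_i$ whose input $x_{i,t}$ is the full history $h_{i,t}$ or $\bm h_t$, without the current action. The actor then uses generalized advantage estimation~\cite{gae}, $g_i=\sum_t\psi_{i,t}\sum_{t'\ge t}\mu^{t'-t}\delta_{i,t'}$, with $\mu\in[0,1]$.

\begin{proposition}\label{prop:gae}
For these methods and all $\lambda,\mu\in[0,1]$, there is a smooth $U$ such that $g+U\Delta=Z$, with $Z_i=\sum_t\psi_{i,t}\big(G_t-v_i(x_{i,t})\big)$ and $f=\nabla J$. With this $U$ and $Z$, Theorem~\ref{thm:bias} and equations~\eqref{eq:Sigma}--\eqref{eq:clt} hold in the two-timescale limit.
\end{proposition}

For $n=m$, the limiting covariance is thus independent of $\lambda$ and $\mu$. Centralization affects it only through the baseline.

\subsection{Scalability}

A joint table can be exponentially large, and Section~\ref{sec:examples} shows that its size must enter Theorem~\ref{thm:path}. The dependence disappears if the centralized critic contains a local table.

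\begin{proposition}\label{prop:net}
Let agent $i$'s centralized critic be $q_i=w_i(h_{i,t},a_{i,t})+\nu_i(\bm h_t,\bm a_t)$. Suppose the table $w_i$ is updated as in~\eqref{eq:alg} using the TD errors of $q_i$, while $\nu_i$ is any function, such as a neural network, updated between rounds by any rule. If $w_i$ and $q_i$ remain bounded by $T\bar r$, then Theorem~\ref{thm:path} holds between this method and IAC with $N^c$ replaced by $N^d$.
\end{proposition}

Boundedness is an assumption here, whereas for purely tabular critics it is automatic.

\subsection{The Resulting Trade-off}

For history-based action-value critics trained on the actors' own episodes, the choice of critic affects neither the limiting trajectory nor the fluctuations of order $\sqrt\beta$. It affects a bias of order $\beta/\alpha$, and this can favor either method. A leading-order difference in variance can arise from extra critic data (Theorem~\ref{thm:var}), from bootstrapping on inputs that forget the past (Theorem~\ref{thm:markov}), or from a baseline (Proposition~\ref{prop:gae}).

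These conclusions concern plain gradient steps over $O(1/\beta)$ rounds. They are informative when the actors move slowly enough for table entries to be revisited. They do not cover general neural critics, clipping or adaptive optimizers, and so they are compatible with the empirical differences reported in~\cite{lyu21,lyu23}.

\section{Conclusion}

We have compared centralized and decentralized critics without assuming that either has converged. The main findings are: 1) critics with recall produce the same training run up to a sharp $O(\beta/\alpha)$ error; 2) the leading bias is given by an explicit linear equation; 3) the converged-critic variance gap is scaled by $1-n/m$; and 4) in Markov games a gap remains, determined by the scores that the state forgets. Extending the pathwise comparison to general function approximation is an open problem.

\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:identity}: The Pathwise Identity}\label{app:identity}

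\begin{proof}
Fix an agent. Since $z_{t'}=\sum_{t\le t'}\lambda^{t'-t}u(x_t)$, its block of $U\Delta$ is
\begin{equation}\label{eq:UDelta}
\sum_tu(x_t)\sum_{t'\ge t}\lambda^{t'-t}\delta_{t'}=\sum_{t}z_{t}\delta_{t}.
\end{equation}
Collecting the coefficient of each $q(x_t)$, and using $z_{-1}=0$ and $q(x_T)=0$, gives
\[
g+\sum_tz_t\delta_t=\sum_tz_tr_t+\sum_t(\psi_t+z_{t-1}-z_t)\,q(x_t).
\]
By~\eqref{eq:trace}, $\psi_t+z_{t-1}-z_t=(1-\lambda)e_t$, which proves~\eqref{eq:identity}. Because $\E_\theta[e_t\mid x_t]=0$, the mean of $Z$ does not depend on $q$.

Now assume recall. If $\lambda=1$, then $z_t=\sum_{t'\le t}\psi_{t'}$ directly. If $x_t$ determines the local history, the same formula follows by induction: $z_{t-1}$ is then a function of $x_t$, so $e_t=0$ and $z_t=z_{t-1}+\psi_t$. In both cases $(1-\lambda)e_t=0$ and
\begin{equation}\label{eq:urecall}
u(x_t)=\psi_t+(1-\lambda)\sum_{t'<t}\psi_{t'} .
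\end{equation}
Hence $Z=\sum_tr_t\sum_{t'\le t}\psi_{t'}=R$.
\end{proof}

We record a consequence that is used in the proofs below. In round $k$, let
\[
\hat Z_k=\avg g_n-\avg g_m+\avg Z_m .
\]
Its conditional mean given the earlier rounds is $f(\theta_k)$. By~\eqref{eq:alg} and~\eqref{eq:identity},
\[
\theta_{k+1}=\theta_k+\beta\hat Z_k-\eta\,U(\theta_k)(q_{k+1}-q_k).
\]
Summation by parts yields
\begin{align}
\theta_k&=\theta_0+\beta\sum_{l<k}\hat Z_l+\rho_k,\label{eq:decomp}\\
\rho_k&=\eta\Big[U(\theta_0)q_0-U(\theta_k)q_k+\sum_{l<k}\big(U(\theta_{l+1})-U(\theta_l)\big)q_{l+1}\Big].\label{eq:rho}
\end{align}

\subsection{Theorem~\ref{thm:path}: Equivalence of Training Runs}\label{app:path}

\begin{proof}
By~\eqref{eq:urecall}, each $u_i(x)$ has norm at most $TB$ and is $TL$-Lipschitz in $\theta$. For tables bounded by $T\bar r$, it follows that
\begin{equation}\label{eq:Ubounds}
|U(\theta)q|\le N\Gamma,\qquad |(U(\theta)-U(\theta'))q|\le NT^2\bar rL|\theta-\theta'|\le N\kappa|\theta-\theta'|.
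\end{equation}

(a) For each method, Lemma~\ref{lem:identity} gives $\sum_{k<K}\avg{g-R}_m=\alpha^{-1}U(\theta_0)(q_0-q_K)$. This has norm at most $2N\Gamma/\alpha$. The terms $R$ are the same for both methods, so subtracting proves the claim.

(b) Since $|\theta_{l+1}-\theta_l|\le\beta\Gamma$, equations~\eqref{eq:rho} and~\eqref{eq:Ubounds} show that on every sample path
\begin{equation}\label{eq:rhobound}
|\rho_k|\le\eta N\Gamma(2+\kappa\tau)\qquad(k\beta\le\tau).
\end{equation}

Let $P_\theta$ be the law of an episode. We have $|\nabla\log P_\theta|=|\sum_t\psi_t|\le TB$. Integrating along the segment from $\theta$ to $\theta'$ bounds the total variation distance between $P_\theta$ and $P_{\theta'}$ by $TB|\theta-\theta'|/2$. For a fixed episode, $R$ is $T^2\bar rL$-Lipschitz in $\theta$ and has norm at most $\Gamma$. So under a maximal coupling of $P_\theta$ and $P_{\theta'}$, the two REINFORCE estimates satisfy
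\[
\E|R-R'|\le T^2\bar rL|\theta-\theta'|+2\Gamma\cdot\tfrac12TB|\theta-\theta'|=\kappa|\theta-\theta'|.
\]

In each round, draw $m$ independent pairs of episodes from the maximal coupling at $(\theta^c_k,\theta^d_k)$. Each run then has its correct law. With recall and $n=m$ we have $\hat Z_k=\avg R_m$. By~\eqref{eq:decomp} and~\eqref{eq:rhobound}, the quantity $b_k=\E\max_{l\le k}|\theta^c_l-\theta^d_l|$ satisfies
\[
b_k\le\eta(N^c+N^d)\Gamma(2+\kappa\tau)+\beta\kappa\sum_{l<k}b_l .
\]
The discrete Gronwall inequality proves (b). For REINFORCE, \eqref{eq:decomp} holds with $\rho_k=0$.

For schedules with $\eta_k=\beta_k/\alpha_k$ nonincreasing, sum by parts with $\eta_lU(\theta_l)$ in place of $\eta U(\theta_l)$. The boundary terms contribute at most $(\eta_0+\eta_k)N\Gamma$. The changes in $\eta_l$ contribute at most $(\eta_0-\eta_k)N\Gamma$, and the changes in $U$ at most $\eta_0N\Gamma\kappa\tau$. Thus~\eqref{eq:rhobound} holds with $\eta_0$. The Gronwall factor is $\prod_l(1+\kappa\beta_l)\le e^{\kappa\tau}$.
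\end{proof}

\subsection{Lemma~\ref{lem:critic}: Tracking by the Critic}\label{app:critic}

\paragraph{Conventions.}
In Appendices~\ref{app:critic}--\ref{app:var}, we take $0<\beta\le\alpha\le1$ and $k\le K$. Constants $C$ do not depend on $\alpha$, $\beta$ or $k$. The parameters stay in the closed ball of radius $\tau\Gamma$ about $\theta_0$, and the tables stay in the box described in Section~\ref{sec:alg}. There are finitely many episodes, each with smooth positive probability. Hence $U$, $g$, $Z$ and their conditional and unconditional moments are smooth, with bounded derivatives on this compact convex set. The probability $P_\theta(x)$ that an episode visits entry $x$ is at least some $p_0>0$ there.

A prime on a random variable denotes its value in an independent copy of the run. We use that $\sd$ is a seminorm and that $\sd(X)^2=\frac12\norm{X-X'}^2$. The latter implies $\sd(F(X))\le\mathrm{Lip}(F)\sd(X)$.

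\begin{proof}
\emph{Fixed point.} For an entry $x$ belonging to step $t$, let $F_x(\theta,q)$ be the expected $\lambda$-return $q(x)+\Delta(x)$ given that $x$ is visited. Then
\[
\E_\theta\Delta(x)=P_\theta(x)\big(F_x(\theta,q)-q(x)\big),
\]
and $F_x$ depends on $q$ only through entries of later steps. Backward induction on $t$ gives a unique zero $q^*(\theta)$, which is smooth and lies in the box. Taking expectations in~\eqref{eq:identity} gives $\E_\theta g=f(\theta)$ at $q^*(\theta)$. In particular $|f|\le\Gamma$, so $\vartheta$ exists on $[0,\tau]$ and stays in the ball.

\emph{Distance to the flow.} Put $\vartheta_k=\vartheta(k\beta)$, $\xi_k=\hat Z_k-f(\theta_k)$ and $M_*=\max_{k\le K}|\beta\sum_{l<k}\xi_l|$. The $\xi_k$ are bounded martingale differences, and~\eqref{eq:rho} gives $|\rho_k|\le C\eta$. Also $\vartheta_k=\theta_0+\beta\sum_{l<k}f(\vartheta_l)+O(\beta)$. Subtracting this from~\eqref{eq:decomp}, and applying the inequalities of Gronwall and Doob, gives
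\begin{equation}\label{eq:ode}
|\theta_k-\vartheta_k|\le C(\eta+M_*),\qquad\norm{M_*}\le C\sqrt\beta .
\end{equation}

\emph{A scalar recursion.} Suppose that
\[
X_{k+1}=(1-\alpha P_k)X_k+\alpha Y_k+\alpha\zeta_k,
\]
where $X_k$, $Y_k$ and $P_k\in[p_0,1]$ are determined before round $k$, and $\zeta_k$ is a martingale difference bounded by $C$. If $\norm{Y_k}\le b$, orthogonality and convexity of the square give
\[
\norm{X_{k+1}}^2\le\big((1-\alpha p_0)\norm{X_k}+\alpha b\big)^2+C\alpha^2
\le(1-\alpha p_0)\norm{X_k}^2+\alpha b^2/p_0+C\alpha^2 .
\]
So if $\norm{Y_l}\le b$ for $k_0\le l<k$, then
\begin{equation}\label{eq:scalar}
\norm{X_k}^2\le(1-\alpha p_0)^{k-k_0}\norm{X_{k_0}}^2+C(b^2+\alpha).
\end{equation}

\emph{Part (a).} The error $X_k=q_k(x)-q^*(\vartheta_k)(x)$ satisfies the recursion with $P_k=P_{\theta_k}(x)$ and
\[
Y_k=P_k\big[F_x(\theta_k,q_k)-F_x(\vartheta_k,q^*(\vartheta_k))\big]+\alpha^{-1}\big[q^*(\vartheta_k)-q^*(\vartheta_{k+1})\big](x).
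\]
By~\eqref{eq:ode}, $\norm{Y_k}$ is at most $C(\eta+\sqrt\beta)$ plus $C$ times the $L^2$ errors of the entries of later steps. Assume by backward induction that (a) holds for those entries and every $\epsilon$. Then $\norm{Y_k}\to0$ uniformly for $k\ge k_0=\lceil\epsilon/(2\beta)\rceil$. For $k\beta\ge\epsilon$, the first term of~\eqref{eq:scalar} is at most $Ce^{-p_0\epsilon/(2\eta)}$, which also tends to zero. This proves (a) for $x$.

\emph{Part (b).} The difference $X_k=q_k(x)-q'_k(x)$ has $X_0=0$. It satisfies the recursion with $P_k=P_{\theta_k}(x)$ and
\[
Y_k=P_{\theta_k}(x)F_x(\theta_k,q_k)-P_{\theta'_k}(x)F_x(\theta'_k,q'_k)-\big(P_{\theta_k}(x)-P_{\theta'_k}(x)\big)q'_k(x).
\]
Here $\norm{Y_k}$ is at most $C\sd(\theta_k)$ plus $C$ times the standard deviations of the entries of later steps. Applying~\eqref{eq:scalar} with $k_0=0$, by backward induction over the $T$ steps, proves (b).
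\end{proof}

\subsection{Theorem~\ref{thm:bias}: Leading-Order Bias}\label{app:bias}

\begin{proof}
Let $\partial U(\theta)[v]$ be the derivative of $U$ in direction $v$. Define the smooth function $W(\theta,q)=\partial U(\theta)[\E_\theta g]\,q$, where $g$ uses the tables $q$. Since $\theta_{l+1}-\theta_l=\beta\avg g_n$ and $|q_{l+1}-q_l|\le C\alpha$,
\[
\big(U(\theta_{l+1})-U(\theta_l)\big)q_{l+1}=\beta\,\partial U(\theta_l)[\avg g_n]\,q_l+O(\alpha\beta).
\]
The main term equals $\beta W(\theta_l,q_l)$ plus $\beta$ times a bounded martingale difference. Summing at most $\tau/\beta$ such terms in~\eqref{eq:rho} gives
\begin{equation}\label{eq:rhofine}
\frac{\rho_k}{\eta}=U(\theta_0)q_0-U(\theta_k)q_k+\beta\sum_{l<k}W(\theta_l,q_l)+\varepsilon_k,
\qquad\norm{\varepsilon_k}\le C(\alpha+\sqrt\beta)\le C\sqrt\alpha .
\end{equation}

By Lemma~\ref{lem:critic}, $W(\vartheta,q^*(\vartheta))=\big(\frac{d}{d\sigma}U(\vartheta)\big)q^*(\vartheta)$. Define
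\[
b(\sigma)=U(\theta_0)q_0-U(\vartheta(\sigma))q^*(\vartheta(\sigma))+\int_0^\sigma W(\vartheta,q^*(\vartheta))
=y(0)-\int_0^\sigma U(\vartheta)\,dq^*(\vartheta),
\]
where the second equality is integration by parts. Equation~\eqref{eq:y} then reads $y(\sigma)=\int_0^\sigma Ay+b(\sigma)$.

The differences $\E\rho_k/\eta-b(k\beta)$ are uniformly bounded. By~\eqref{eq:rhofine}, \eqref{eq:ode} and Lemma~\ref{lem:critic}(a), they tend to zero uniformly on $\epsilon\le k\beta\le\tau$, for each $\epsilon>0$. For the sum in~\eqref{eq:rhofine}, this uses that the rounds with $l\beta<\epsilon'$ contribute $O(\epsilon'+\beta)$, where $\epsilon'>0$ is arbitrary.

Put $y_k=(\E\theta_k-\vartheta_k)/\eta$ and $A_l=A(l\beta)$. Taylor's theorem and~\eqref{eq:ode} give $\E f(\theta_l)-f(\vartheta_l)=\eta A_ly_l+O(\eta^2+\beta)$. Taking expectations in~\eqref{eq:decomp}, and using $\beta/\eta=\alpha$, we obtain
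\[
y_k=\beta\sum_{l<k}A_ly_l+\E\rho_k/\eta+O(\eta+\alpha).
\]
Therefore $|y_k-y(k\beta)|\le\omega_k+C\beta\sum_{l<k}|y_l-y(l\beta)|$, where the $\omega_k\ge0$ are bounded and tend to zero uniformly on each range $\epsilon\le k\beta\le\tau$. Gronwall's inequality gives $|y_K-y(K\beta)|\le\omega_K+C\beta\sum_{l<K}\omega_l\to0$. Finally, $|K\beta-\tau|\le\beta=o(\eta)$.
\end{proof}

\subsection{Theorem~\ref{thm:var}: Covariance of the Learned Policy}\label{app:var}

We use the martingale central limit theorem in the following form (\cite[Section 3.2]{hh}, with the Cram\'er--Wold device). Suppose that the increments of a martingale difference array are bounded by constants tending to zero, and that the row sums of their conditional covariances converge in probability to a constant matrix $S$. Then the row sums converge in law to $\mathcal N(0,S)$.

\begin{proof}
Steps 1 and 2 use only $\eta\to0$, which implies $\beta\to0$.

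\emph{Step 1: the random part of $\rho_k$ is negligible.}
Let $\chi_k=\max_{l\le k}\sd(\theta_l)$. By~\eqref{eq:rhofine} and Lemma~\ref{lem:critic}(b), $\sd(\rho_k)\le C\eta(\sqrt\alpha+\chi_k)$. Then~\eqref{eq:decomp} gives
\[
\chi_k\le C\beta\sum_{l<k}\chi_l+C\sqrt\beta+C\eta(\sqrt\alpha+\chi_k).
\]
For small $\eta$, the term $C\eta\chi_k$ can be absorbed into the left side. Since $\eta\sqrt\alpha=\sqrt{\eta\beta}\le\sqrt\beta$, Gronwall's inequality yields
\begin{equation}\label{eq:sd}
\chi_K\le C\sqrt\beta,\qquad\max_{k\le K}\sd(\rho_k)\le C\sqrt{\eta\beta}=o(\sqrt\beta).
\end{equation}

\emph{Step 2: linearization.}
Let $\phi_l(\theta)=f(\theta)-A_l\theta$. Its derivative at $\theta$ has norm at most $C|\theta-\vartheta_l|$. By~\eqref{eq:ode},
\[
|\phi_l(\theta_l)-\phi_l(\theta'_l)|\le C(\eta+M_*+M'_*)\,|\theta_l-\theta'_l| .
\]
The maximal Azuma inequality, applied to each coordinate, gives $\Pr(M_*>\beta^{1/4})\le C\exp(-\beta^{-1/2}/C)$. Since $\phi_l$ is bounded, \eqref{eq:sd} implies that, uniformly in $l$,
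\[
\sd(\phi_l(\theta_l))^2\le C(\eta+\beta^{1/4})^2\beta+C\exp(-\beta^{-1/2}/C)=o(\beta).
\]
Centering~\eqref{eq:decomp} now gives
\[
\theta_k-\E\theta_k=\beta\sum_{l<k}A_l(\theta_l-\E\theta_l)+\beta\sum_{l<k}\xi_l+o(\sqrt\beta),
\]
with the error measured in $L^2$, uniformly in $k$. Define $\Xi_0=0$ and $\Xi_{k+1}=(I+\beta A_k)\Xi_k+\beta\xi_k$. By Gronwall's inequality, $\norm{\theta_K-\E\theta_K-\Xi_K}=o(\sqrt\beta)$. It therefore suffices to prove~\eqref{eq:clt} for $\Xi_K$.

\emph{Step 3: the noise covariance.}
Condition on the earlier rounds. Both $\avg g_n$ and $\avg g_m$ have cross-covariance $\Cov(g,Z)/m$ with $\avg Z_m$, so their difference is uncorrelated with $\avg Z_m$. That difference has covariance $(1/n-1/m)\Cov(g)$. Hence the conditional covariance $\Sigma_k$ of $\xi_k$ is the right side of~\eqref{eq:Sigma}, evaluated at $(\theta_k,q_k)$. This is a bounded Lipschitz function of $(\theta_k,q_k)$. By~\eqref{eq:ode} and Lemma~\ref{lem:critic}(a),
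\begin{equation}\label{eq:covconv}
\beta\sum_{k<K}\E|\Sigma_k-\Sigma(\vartheta_k)|\to0 .
\end{equation}
Under recall with $n=m$, we have $\Sigma_k=\Cov_{\theta_k}(R)/m$, which does not involve $q_k$. In that case~\eqref{eq:covconv} follows from~\eqref{eq:ode} alone, without $\alpha\to0$.

\emph{Step 4: the limit.}
Let $\Phi(\tau,\sigma)$ be the transition matrix of $\dot v=Av$. We have $\Xi_K/\sqrt\beta=\sum_{k<K}\sqrt\beta\,\Pi_k\xi_k$, with the deterministic matrices
\[
\Pi_k=(I+\beta A_{K-1})\cdots(I+\beta A_{k+1})=\Phi(\tau,k\beta)+O(\beta).
\]
The increments are $O(\sqrt\beta)$. By~\eqref{eq:covconv}, the sum of their conditional covariances converges in $L^1$ to
\[
\int_0^\tau\Phi(\tau,\sigma)\,\Sigma(\vartheta(\sigma))\,\Phi(\tau,\sigma)\tran d\sigma=S(\tau).
\]
Taking expectations gives the first limit in~\eqref{eq:clt}, and the martingale central limit theorem gives the second.

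Under recall, both methods have $Z=R$ and $f=\nabla J$, which gives~\eqref{eq:gap}. The proof applies to REINFORCE with $\rho_k=0$ and $\Sigma=\Cov_\theta(R)/m$, which gives the last assertion.
\end{proof}

\subsection{Theorem~\ref{thm:markov}: The Gap in Markov Games}\label{app:markov}

\begin{proof}
Fix $\theta$ and $i$, and omit $i$ from $\psi$, $z$, $e$, $D$, $\delta$ and $Z$. Let $\mathcal P_t$ be generated by $(s_0,\bm a_0,\dots,s_t)$, and let $\mathcal G_t$ be generated by $(s_t,\bm a_t,s_{t+1},\dots)$. By the Markov property, these are conditionally independent given $s_t$.

Put $Q^c_t=\E[G_t\mid s_t,\bm a_t]$ and $Q^d_t=\E[G_t\mid s_t,a_{i,t}]$. The TD errors of these tables satisfy
\[
\E[\delta^c_t\mid\mathcal P_t,\bm a_t]=0,\qquad
\E[\delta^d_t\mid\mathcal P_t,\bm a_t]=D_t,\qquad
\E[\delta^d_t\mid\mathcal P_t,a_{i,t}]=0 .
\]
Hence $\E\Delta=0$ for both, so they are the fixed points $q^*$. By Lemma~\ref{lem:critic} and the tower property, $f=\E g=\E R=\nabla J$ for both methods.

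By induction, $z_{t-1}$ is $\mathcal P_t$-measurable and is the same for both methods, since its conditional expectation given either input equals $\E[z_{t-1}\mid s_t]$. Thus $e_t$ is also the same, and
\begin{equation}\label{eq:orth}
\E[D_t\mid\mathcal P_t,a_{i,t}]=0,\qquad\E[e_t\mid\mathcal G_t]=0 .
\end{equation}
By~\eqref{eq:identity}, $Z^c=Z^d+(1-\lambda)H$, where $H=\sum_tD_te_t$. The first equation of~\eqref{eq:orth} shows that the summands of $H$ are centered and uncorrelated. Using conditional independence,
\[
\Cov(H)=\sum_t\E[D_t^2e_te_t\tran]=\sum_t\E\big[D_t^2\Cov(z_{t-1}\mid s_t)\big]=:\Lambda .
\]

By~\eqref{eq:identity} and~\eqref{eq:UDelta}, $Z^d=\sum_j\psi_jQ^d_j+\sum_jz_j\delta^d_j$. We compute the expected outer product of $D_te_t$ with each term.
\begin{itemize}
\item For $j<t$, both terms are determined by $(\mathcal P_t,a_{i,t})$. They contribute zero by the first equation of~\eqref{eq:orth}.
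\item For $j\ge t$, the product $D_t\psi_jQ^d_j$ is $\mathcal G_t$-measurable. It contributes zero by the second equation of~\eqref{eq:orth}.
\item For $j>t$, the product $D_te_tz_j\tran$ is determined by $(\mathcal P_j,a_{i,j})$, given which $\delta^d_j$ has mean zero. So $z_j\delta^d_j$ contributes zero.
\item For the remaining term $z_t\delta^d_t$, write $z_t=\lambda e_t+(\psi_t+\E[z_{t-1}\mid s_t])$. The bracket and $D_t\delta^d_t$ are $\mathcal G_t$-measurable, so the bracket contributes zero. What is left is $\lambda\E[D_t\delta^d_te_te_t\tran]=\lambda\E[D_t^2e_te_t\tran]$.
\end{itemize}
Therefore $\Cov(H,Z^d)=\lambda\Lambda$, and
\[
\Cov(Z^c)-\Cov(Z^d)=(1-\lambda)^2\Lambda+2\lambda(1-\lambda)\Lambda=(1-\lambda^2)\Lambda .
\]
Dividing by $m$ as in~\eqref{eq:Sigma} completes the proof.
\end{proof}

\subsection{Propositions~\ref{prop:forget}--\ref{prop:net}: Truncation and Extensions}\label{app:props}

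\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Let histories retain the last $\ell\ge1$ actions and observations, and take $T=\ell+2$. The only decision is a bit $b$, chosen by agent 1 at step $0$ with $\Pr(b=1)=p$ and logit parameter $\theta$. The state stores $b$. Agent 1 observes only the time, while agent 2 observes the time and, from step $1$ on, the bit. The only reward is $r_{T-1}=b$, so $\nabla J=p(1-p)$.

Every centralized input determines $b$. So the centralized fixed point equals $b$ at every step, and $f^c=\E[(b-p)b]=p(1-p)$.

Agent 1's input determines $b$ at steps $t\le T-2$ and is constant at step $T-1$. Its fixed point is therefore $p$ at the last step. By backward induction, it is $(1-\lambda)p+\lambda b$ at all earlier steps. Hence $f^d=\lambda p(1-p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gae}]
Fix an agent. Put $c_t=\sum_{j<t}(1-\mu^{t-j})\psi_j$ and $u(x_t)=c_t-\lambda c_{t-1}$, with $c_{-1}=0$. Both are functions of the local history. As in~\eqref{eq:UDelta}, $U\Delta=\sum_tc_t\delta_t$. Therefore
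\[
g+U\Delta=\sum_t\delta_t\sum_{j\le t}\psi_j=\sum_j\psi_j\big(G_j-v(x_j)\big).
\]
The score $\psi_j$ has mean zero given $\bm h_j$, so the right side has mean $\nabla J$ for every table $v$.

The proofs of Lemma~\ref{lem:critic}, Theorem~\ref{thm:bias} and~\eqref{eq:clt} use only this identity, the independence of its mean from the table, the TD update, smoothness, and a uniform bound on $g$. They apply with that bound in place of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Take $z_t=\sum_{j\le t}\psi_j$ and $u$ as in~\eqref{eq:urecall}. The identity $g+\sum_tz_t\delta_t=R$ is algebraic and holds for any critic function. Since $u$ depends only on the local history and action, \eqref{eq:UDelta} identifies $\sum_tz_t\delta_t$ with IAC's map $U$ applied to the increment of $w$. So~\eqref{eq:decomp} and~\eqref{eq:rho} hold with $w$ in place of $q$. The assumed bounds give $|g|\le\Gamma$ and give~\eqref{eq:Ubounds} with $N=N^d$. The rest of Appendix~\ref{app:path} is unchanged.
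\end{proof}

\end{document}
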